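\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Aff}{\operatorname{Aff}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Fro}{\mathrm F}
\title{The Price of Built-In Positivity in Probabilistic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative weights can make a probabilistic circuit small, but they give no
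guarantee that its output is nonnegative. Monotone circuits and sums of
squares have this guarantee by construction. We determine what it costs, up
to logarithmic factors in the exponent. Every law on $d$ variables with a
structured circuit of width $D$, with weights of either sign, is within
total variation $\varepsilon$ of a single squared circuit of width
$\exp(O(\sqrt D\log^2(2d/\varepsilon)))$. Conversely, explicit laws of width
$D$ on $D^{O(1)}$ bits have distance at least $1-e^{-D}$ from every
structured sum of squares of width $\exp(c\sqrt D)$. This holds on any
variable tree, and also for models that sum exponentially many squares
through latent variables. For hidden Markov models the optimal exponent is
$D$ in place of $\sqrt D$. With continuous variables, both lower bounds hold
without a variable tree. It follows that matrix product density operators
need not have local purifications of polynomial size, even approximately in
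trace norm. The upper bound approximates the entrywise square root of a
nonnegative matrix of low rank. The lower bound for squares rests on an
entropy inequality that turns many-party semidefinite models into
Fourier-sparse sums of squares. We also extend the exponential lower bound
for noisy-loop laws to structured circuits with arbitrary signs.
\end{abstract}

\section{Introduction}
An odd number $m$ of votes $x_i\in\{\pm1\}$ cannot tie, so
$(x_1+\dots+x_m)^2-1$ is never negative. After scaling, it is a probability
density with $O(m^2)$ monomials. Its nonnegativity comes from integrality,
and no sum of squares of low-degree polynomials reproduces it
\citep{grigoriev}. We turn this example into a law that is easy for circuits
with subtraction and hard for sums of squared circuits. We also show that no
law is substantially harder.

\citet{le} proves that noisy-loop laws have efficient inference but no small
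monotone circuit, even approximately. Those bounds leave out squared
circuits, the main proposal for allowing negative weights while keeping a
valid density \citep{loconte24,loconte25,wang}. This raises a general
question. If a law has a small tractable circuit with arbitrary weights, how
large must an approximating circuit be when its form guarantees positivity?

Theorem~\ref{thm:main} answers this question for structured circuits. A law
of width $D$ costs $\exp(\sqrt D)$ with squares and $\exp(D)$ with hidden
Markov models in the worst case, up to constant and logarithmic factors in
the exponent. One real square attains the first rate, and further squares do
not improve it. Theorem~\ref{thm:unstructured} removes the structural
restriction from the lower bounds when the variables are continuous.

\medskip\noindent\emph{Related work.}
Monotone and squared structured circuits are incomparable for exact
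representation \citep{wang,loconte25}. \citet{loconte25} leave open whether
their sums of compatible squares can efficiently represent every structured
circuit with nonnegative output. Theorem~\ref{thm:main} shows that they
cannot, even approximately. Earlier approximation bounds treat deterministic
\citep{leland} or monotone circuits \citep{le}.

The same question arises in the realization problem for hidden Markov models
\citep{vidyasagar} and the purification problem for tensor networks. Exact
positive representations can be arbitrarily larger than signed ones
\citep{cuevas13,glasser,fanizza}. Many such gaps vanish under approximation
in norms weaker than the trace norm \citep{cuevas21}. To our knowledge, the
worst-case cost in total variation or trace norm was unknown.

The closest lower bound is that of \citet{lrs}. They lift the same voting
polynomial to matrices of rank $D$ with positive semidefinite rank
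$\exp(\Omega(D^{1/13}))$, and we borrow their use of a bounded
pseudo-density. We reach the optimal exponent $1/2$ by a different lifting
argument. It needs many parties, so it gives no new bound for matrices.
Many players are known to force classical protocols to be linear sketches
\citep{lnw,hly}, and symmetric semidefinite lifts are known to be sums of
squares from small invariant spaces \citep{fsp}. Our lifting theorem assumes
no symmetry. Its proof uses complex interpolation in the manner of
\citet{beigi} and \citet{wilde}.

Our upper bound adapts the hyperplane rounding of \citet{rothvoss}, which
reproves the $\sqrt D\log D$ communication bound of \citet{lovett} for
Boolean matrices. See \citet{hmst} for large zero rectangles in sparse
matrices of low rank. Here the entries are arbitrary nonnegative reals, and
we must approximate a nonlinear function of them on almost all of the mass.

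\section{Signed Circuits and Three Costs of Positivity}\label{sec:model}
\noindent\emph{Notation.}
Each variable ranges over a finite set or over $[0,1]$. Densities and the
function norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the uniform law. We write
$\TV(p,q)=\frac12\|p-q\|_1$ and $\Aff(p,q)=\int\sqrt{pq}$, and use
\begin{equation}\label{eq:distances}
 1-\TV\le\Aff\le\sqrt{1-\TV^2},\qquad \KL\ge-2\log\Aff ,
\end{equation}
where the last bound holds in both directions. For matrices, $\|\cdot\|$ is
the operator norm and $\|\cdot\|_\Fro$ the Frobenius norm. PSD means complex
positive semidefinite. A completely positive (CP) map has the form
$X\mapsto\sum_iV_iXV_i^*$. Logarithms are natural.

\medskip\noindent\emph{The models.}
A \emph{vtree} is a rooted binary tree whose leaves are the variables
$u_1,\dots,u_d$. The \emph{chain} is the vtree whose internal nodes hold the
prefixes $\{1,\dots,j\}$. We denote the children of a node $v$ by $v',v''$.

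\begin{definition}[Width]\label{def:width}
A real function has \emph{width} at most $D$ on a vtree if, for the variable
set $S$ of each node, it is a sum of $D$ products $g(u_S)h(u_{S^c})$.
\end{definition}

Equivalently, the function is the root value of a recursion
$c_v=W_v(c_{v'}\otimes c_{v''})$ on vectors of length at most $D$, with
univariate functions at the leaves \citep{grasedyck}. This is a
structured-decomposable circuit with $O(dD^2)$ nodes. Given the leaf
integrals, it computes any marginal in $O(dD^3)$ operations. A
\emph{monotone circuit of width $s$} is such a recursion on vectors of length
at most $s$, with nonnegative weights and leaves. On the chain, it is a
hidden Markov model with time-dependent transitions.

\begin{definition}[Semidefinite circuits]\label{def:psd}
A \emph{semidefinite circuit of width $s$} assigns to each node of a vtree a
PSD matrix $A_v$ of order at most $s$. At a leaf, $A_v$ is an integrable
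function of its variable. At an internal node,
$A_v=\Phi_v(A_{v'}\otimes A_{v''})$ for a CP map $\Phi_v$. The root value is
a scalar, which must be a probability density.
\end{definition}

Taking $A_v=c_vc_v^*$ gives real and complex squared circuits, also called
Born machines. Diagonal matrices give monotone circuits. Direct sums give
sums of compatible squares, and Kronecker products give their products with
monotone circuits. The class also contains locally purified states
\citep{glasser}; compare the operator-valued circuits of \citet{zuidberg}.
A single circuit in this class can sum exponentially many squares.

\subsection{The Three Costs}
\begin{theorem}[The price of positivity]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for
$0<\varepsilon<1$. The lower bounds assume $D\ge C$.
\begin{enumerate}
\item \emph{One square.} Let a density $p$ on $d$ variables have width at
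most $D$ on a vtree. Then $\TV(p,\psi^2)\le\varepsilon$ for a real $\psi$
with $\|\psi\|_2=1$ whose width on the same vtree is at most
\[
 \exp\{C\sqrt D\,\log^2(2d/\varepsilon)\}.
\]
\item \emph{Many squares.} There is an explicit law $p$ on at most $D^C$
bits, of width at most $D$ on the chain, such that $\TV(p,q)\ge1-e^{-D}$ for
every semidefinite circuit $q$ of width at most $\exp(c\sqrt D)$, on any
vtree.
\item \emph{No subtraction.} Every density of width at most $D$ on the chain
is within $\varepsilon$ in total variation of a monotone circuit on the chain
of width $\exp\{CD\log(2d/\varepsilon)\}$. Some such law on at most $D^C$
bits has distance at least $1-e^{-D}$ from every monotone circuit on the
chain of width at most $\exp(cD)$.
\end{enumerate}
\end{theorem}

The upper bounds do not depend on alphabet sizes or on the magnitudes of the
weights. For continuous variables we can also drop the vtree. A
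\emph{decomposable} circuit has univariate leaves, weighted sums, and
products whose factors use disjoint variables. As in \citet{le}, a leaf
counts as one node.

\begin{theorem}[No vtree]\label{thm:unstructured}
For $D\ge C$, there are densities $p_1,p_2$, each on at most $D^C$ variables
in $[0,1]$ and of width at most $D$ on the chain, with the following
properties.
\begin{enumerate}
\item $\TV(p_1,q)\ge1-e^{-D}$ for every density $q=\sum_i|c_i|^2$ in which
the $c_i$ are complex decomposable circuits with square-integrable leaves and
at most $\exp(c\sqrt D)$ nodes in total.
\item $\TV(p_2,q)\ge1-e^{-D}$ for every density $q$ computed by a
decomposable circuit with nonnegative weights, nonnegative integrable leaves
and at most $\exp(cD)$ nodes.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:upper} proves the upper bounds, and
Appendix~\ref{app:lower} proves the lower bounds.

\subsection{Purification, Log Loss and Noisy Loops}
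The diagonal matrix of a law of width $D$ on the chain is a matrix product
density operator of bond dimension $D$. Measuring a locally purified state of
qubits in the standard basis gives a semidefinite circuit, and measurement
does not increase trace distance. Thus item~2 of Theorem~\ref{thm:main} gives
classical states whose local purifications need bond dimension
$\exp(\Omega(\sqrt D))$, even at trace distance $1-2e^{-D}$.

The construction also gives nearly linear log loss for very narrow circuits.

\begin{corollary}[Log loss]\label{cor:kl}
Fix $r\ge1$. For all large $d$, some law on $d$ bits has width $O(\log^2d)$
on the chain, while both of its KL divergences with every semidefinite
circuit of width $d^r$ are at least $d/(\log d)^{O(1)}$.
\end{corollary}

A \emph{noisy-loop law} on the $L\times L$ grid has one reading
$u_e\in[0,1]$ per edge and density
$p_h(u)=\E\prod_{e=\{v,w\}}\{1+S_vS_wh_e(u_e)\}$. Here the $S_v$ are
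independent fair signs, and the $h_e$ are centered and bounded in absolute
value by a constant below one. The reliability of an edge is
$\int_0^1\operatorname{sign}(2u-1)h_e(u)\,du$.

\begin{corollary}[Noisy loops with arbitrary signs]\label{cor:loop}
Let $L\ge12$ and let all reliabilities be at least $\kappa>0$. Every density
$q$ of width at most $R$ on some vtree satisfies
$\Aff(p_h,q)\le\sqrt R\,e^{-\kappa^8L/42}$.
\end{corollary}

A semidefinite circuit of width $s$ computes a function of width at most
$s^2$. So the $\exp(\Omega(L))$ bound of \citet{le} holds for structured
squared circuits too.

\section{The Cost of One Square}\label{sec:upper}
We approximate the positive square root of $p$. Approximations in $L^2$
across the cuts of a tree can be combined, so it suffices to treat one cut.

\begin{theorem}[Entrywise square roots]\label{thm:sqrt}
Let $M$ be a nonnegative matrix of rank at most $D$ whose entries sum to one,
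and let $0<\varepsilon<1$. There is a real matrix $F$ of rank at most
$\exp\{C\sqrt D\log^2(2/\varepsilon)\}$ with
$\sum_{x,y}(\sqrt{M_{xy}}-F_{xy})^2\le\varepsilon^2$.
\end{theorem}

Applying one polynomial to the entries would need degree polynomial in
$1/\varepsilon$, because the square root is singular at zero. We instead pass
to random submatrices in which the small entries have become typical. The
next lemma, a version of the position of \citet{lewis}, controls how fast
this happens.

\begin{lemma}[Balanced factorization]\label{lem:balanced}
A nonnegative matrix $M$ of rank at most $D$ has a factorization
$M_{xy}=\langle u_x,v_y\rangle$ in $\R^D$, with zero vectors for zero rows
and columns, such that the following holds. Put $a_x=|u_x|$, $b_y=|v_y|$ and
$c_{xy}=M_{xy}/(a_xb_y)\in[0,1]$, with $0/0=0$. Then
\[
 \sum_{x,y}M_{xy}c_{xy}\ge\frac1{\sqrt D}\sum_{x,y}M_{xy},
 \qquad
 \sum_{x,y}a_xb_y\le D\sum_{x,y}M_{xy}.
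\]
\end{lemma}

Draw a random hyperplane. Keep the rows on one side and the columns on the
other, and multiply the surviving entries by four. In expectation this
removes a fraction of order $c_{xy}$ from each entry, and hence at least a
fraction of order $1/\sqrt D$ of the total mass. After
$O(\sqrt D\log(2/\varepsilon))$ rounds, almost all mass is gone. Most of an
entry is removed in rounds where its cosine is not tiny, and there a
polynomial of low degree approximates its square root. We add these
contributions and then amplify the accuracy (Appendix~\ref{app:sqrt}).

\section{The Cost of Many Squares}\label{sec:lower}
We use one property of semidefinite circuits: many groups of variables affect
the output only through small PSD matrices.

\begin{definition}[Party forms]\label{def:party}
A density on a product of $T+1$ finite sets has a \emph{$T$-party form of
order $s$} if
\[
 q(b_0,\dots,b_T)=\tr\bigl[B_0(b_0)\,\{B_1(b_1)\otimes\dots\otimes B_T(b_T)\}\bigr],
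\]
where all matrices are PSD and $B_1,\dots,B_T$ have order at most $s$. The
form is \emph{diagonal} if $B_1,\dots,B_T$ are diagonal, and
\emph{normalized} if $\E B_t=I$ for $1\le t\le T$.
\end{definition}

\subsection{Many Parties Force Sparse Squares}
Let $G=\F_2^r$. For a scalar or matrix function $A$ on $G$, put
$\widehat A(\gamma)=\E_x(-1)^{\gamma\cdot x}A(x)$. For $W\subseteq G$, a
\emph{$W$-sum of squares} is a finite sum $\sum_i|g_i|^2$ in which every
$\widehat g_i$ vanishes outside $W$.

\begin{theorem}[Lifting]\label{thm:lift}
Let $(z_0,\dots,z_T)\in G^{T+1}$ have a normalized $T$-party form with
matrices $A_0,\dots,A_T$, and suppose $\E\|A_t\|_\Fro^2\le\Lambda$ for
$1\le t\le T$. Let $Q$ be the density of $z_0+\dots+z_T$. There are a set $W$
with $|W|\le4\Lambda$ and a $W$-sum of squares $\widetilde Q$ such that
\[
 \|Q-\widetilde Q\|_1\le3\sqrt{r/T}.
\]
\end{theorem}

We add the parties one at a time and track the information that the remaining
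ones hold about the partial sum. For a PSD-valued function $\rho$ on $G$ with
$\E\tr\rho=1$, define
\[
 \Ent(\rho)=\E\tr(\rho\log\rho)-\tr(\sigma\log\sigma),\qquad\sigma=\E\rho .
\]
This quantity starts at no more than $r\log2$, so some step loses little of
it. The next lemma shows that such a step passes only the frequencies at
which the party's Fourier coefficient is large. By Parseval's identity, there
are few of them.

\begin{lemma}[Entropy loss]\label{lem:entropy}
Let $\rho$ and $A$ be PSD-valued functions on $G$, acting on
finite-dimensional spaces $H\otimes H'$ and $H$ respectively, with
$\E\tr\rho=1$ and $\E A=I$. Put
\[
 \rho'(x)=\E_z\tr_H\bigl[(A(z)\otimes I)\rho(x+z)\bigr],
 \qquad R'(x)=\rho'(x)^{1/2}.
\]
Then
\[
 \Ent(\rho)-\Ent(\rho')\ge
 \frac12\sum_\gamma\bigl(1-\|\widehat A(\gamma)\|^2\bigr)
 \|\widehat{R'}(\gamma)\|_\Fro^2 .
\]
\end{lemma}

No dimension appears in this inequality, so the parties may be coupled
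through an arbitrary matrix $A_0$. Appendix~\ref{app:lift} proves both
results.

\subsection{A Law Far from Sparse Squares}\label{sec:hard}
Let $m\ge3$ be odd. On $\{\pm1\}^m$, define
\[
 \varphi(x)=\frac{(x_1+\dots+x_m)^2-1}{m-1}=1+\frac2{m-1}\sum_{i<j}x_ix_j .
\]
Then $\E\varphi=1$ and $0\le\varphi\le m+1$. We use the selector of
\citet{krause} to pass from degree to sparsity. Write a point of
$G=\F_2^{3m}$ as $(y,y',e)$. Let $x_i=(-1)^{y_i}$ if $e_i=0$ and
$x_i=(-1)^{y'_i}$ if $e_i=1$, and put $f(y,y',e)=\varphi(x)$. Each $x_i$ is a
combination of four characters, so $f$ is a combination of at most $8m^2$.

\begin{lemma}[Sparse squares]\label{lem:sparse}
If $|W|\le2^{m/4-1}$, every $W$-sum of squares $\widetilde Q$ satisfies
$\|f-\widetilde Q\|_1\ge\frac34m^{-3/2}$.
\end{lemma}

Put $T=432m^4$. Take an explicit list $v_1,\dots,v_n\in G$, with
$n=m^{O(1)}$, on which every nontrivial character has average at most
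$1/(12T)$ in absolute value \citep{aghp}. Repeating the list, we may assume
that $k=n/(6T)$ is an integer and $k\ge2$. The \emph{voting block} is the
density
\[
 p_{\mathrm{vote}}(b)=f(b_1v_1+\dots+b_nv_n),\qquad b\in\{0,1\}^n .
\]
It is a linear combination of at most $8m^2$ parities, so its width is at most
$8m^2$ on every vtree. Small bias ensures that any $k$ bits reach a large
subgroup of $G$, however a circuit groups them.

\begin{proposition}[Voting gap]\label{prop:vote}
Let $m$ be large. Suppose $q$ has a $T$-party form of order $s\le2^{m/9}$ for
a partition of the $n$ bits in which parties $1,\dots,T$ each hold at least
$k$ bits. Then $\TV(p_{\mathrm{vote}},q)\ge m^{-3/2}/16$.
\end{proposition}

Independent blocks placed along the chain keep the width fixed and drive the
distance to one.

\section{The Cost of Nonnegative Weights}\label{sec:monotone}
A signed circuit can carry a unit vector through many rotations without loss.
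A monotone circuit of subexponential width loses part of it at every step.
Rotations play a similar role in the communication problem of \citet{raz99}.

Call a unit vector in $\R^m$ \emph{spread} if more than $\delta_0m$ of its
coordinates have magnitude at least $1/(4\sqrt m)$. For a small absolute
constant $\delta_0>0$ and all large $m$, some orthogonal matrix $U$ has the
following property: for every unit vector $v$, either $v$ or $Uv$ is spread.
This is a form of the splitting theorem of \citet{kashin}, and
Appendix~\ref{app:rotation} includes a proof.

In this section put $T=m^2$ and $\mathbf e=m^{-1/2}(1,\dots,1)^\top$. For
$z_1,\dots,z_{2T}\in\{\pm1\}^m$, define the \emph{rotation block}
\[
 p_{\mathrm{rot}}(z)=1+\mathbf e^\top O_T\cdots O_1\mathbf e,\qquad
 O_t=\diag(z_{2t})\,U\diag(z_{2t-1})\,U .
\]
It is a density with values in $[0,2]$. Each bit either reflects one
coordinate of the running vector or leaves it alone. The width on the chain
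is therefore at most $m+1$.

\begin{proposition}[Rotation gap]\label{prop:rot}
Let $m$ be large. Suppose $q$ has a diagonal $T$-party form of order
$s\le2^{\delta_0m/2}$ in which party $t$ holds $(z_{2t-1},z_{2t})$. Then
$\TV(p_{\mathrm{rot}},q)\ge1/(16m)$.
\end{proposition}

\section{Discussion}
Squaring replaces the worst-case exponent $D$ by $\sqrt D$, and no
semidefinite circuit does better. Complex weights, additional squares and
latent variables can help on particular laws. They do not change this
exponent. A structured model class that approximates all small signed circuits
must therefore obtain positivity in some other way.

Several limits remain. The upper and lower bounds differ by logarithmic
factors in the exponent. The hard laws use polynomially many variables, so the
bounds are only stretched exponential in $d$. Theorem~\ref{thm:sqrt} is an
existence result and gives no learning algorithm. We do not know whether it
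extends to density operators that are not diagonal.

We prove no lower bound for circuits that have neither a vtree nor built-in
positivity. In particular, whether they can compactly approximate noisy-loop
laws remains open. The exponential bounds of \citet{raz26} for a related model
with cancellation concern exact computation.

\appendix
\section{Upper Bound Proofs}\label{app:upper}
We prove the matrix statements first and then pass to circuits.

\subsection{Proof of Lemma~\ref{lem:balanced}}
\begin{proof}
For $M=0$, take all vectors to be zero. Otherwise, start from a factorization
in dimension $D'=\operatorname{rank}M$. Both families of vectors span
$\R^{D'}$, so zero rows and columns have zero vectors. For the same reason,
the function
\[
 P\longmapsto\sum_x|Pu_x|+\sum_y|P^{-\top}v_y|
\]
on invertible matrices is at least a positive multiple of $\|P\|+\|P^{-1}\|$.
It therefore has a minimum, which we may take to be at $P=I$. Differentiating
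along $P=e^{tX}$ for symmetric $X$ gives
\[
 \sum_x\frac{u_xu_x^\top}{a_x}=\sum_y\frac{v_yv_y^\top}{b_y}=:\Sigma ,
\]
with zero vectors omitted. Put
\[
 Z_0=\sum_{x,y}a_xb_y=(\tr\Sigma)^2,\qquad
 Z_1=\sum_{x,y}a_xb_yc_{xy},\qquad
 Z_2=\sum_{x,y}a_xb_yc_{xy}^2=\tr\Sigma^2 .
\]
Here $Z_1=\sum M_{xy}$ and $Z_2=\sum M_{xy}c_{xy}$. Cauchy--Schwarz gives
$Z_0\le DZ_2$ and $Z_1^2\le Z_0Z_2\le DZ_2^2$, which is the first claim. Since
$0\le c_{xy}\le1$, we have $Z_0\le DZ_2\le DZ_1$, which is the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}
\begin{proof}
In this proof, products and functions of matrices are entrywise. Rank is
submultiplicative under such products. Put
\[
 J=\bigl\lceil\tfrac\pi2\sqrt D\log(64/\varepsilon^2)\bigr\rceil,\qquad
 k=\lceil4\sqrt J\rceil,\qquad
 \ell=\lceil100\log(40/\varepsilon)\rceil .
\]

\emph{Random rectangles.}
Let $R_0$ be the set of all entries. Given $R_{j-1}$, apply
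Lemma~\ref{lem:balanced} to $M\mathbf 1_{R_{j-1}}$, which has rank at most
$D$. Call the resulting vectors $u_x,v_y$, their norms $a_j,b_j$, and the
cosine matrix $c_j$. For a fresh standard Gaussian vector $g$, set
\[
 R_j=\{x:\langle g,u_x\rangle>0\}\times\{y:\langle g,v_y\rangle<0\}
 \subseteq R_{j-1}.
\]
Write $w_j=4^j\mathbf 1_{R_j}$. A pair of nonzero vectors with cosine $c$ is
kept with probability $\arccos(c)/(2\pi)$. On the support of $M$, therefore,
\begin{equation}\label{eq:filter}
 \E[w_j\mid R_{j-1}]=w_{j-1}\bigl(1-\tfrac2\pi\arcsin c_j\bigr).
\end{equation}
We use $\frac2\pi c\le\frac2\pi\arcsin c\le c$ on $[0,1]$. Telescoping
\eqref{eq:filter} gives, on the support of $M$,
\begin{equation}\label{eq:telescope}
 \E w_j\le1,\qquad
 1-\E w_J\le\sum_{j=1}^J\E[w_{j-1}c_j]\le\frac\pi2 .
\end{equation}
By \eqref{eq:filter} and Lemma~\ref{lem:balanced}, each round multiplies
$\E\sum_{x,y}(Mw_j)_{xy}$ by at most $1-2/(\pi\sqrt D)$. After $J$ rounds this
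sum is at most $\varepsilon^2/64$. Call an entry of the support \emph{good} if
$\E w_J\le1/2$ there. The other entries have $M$-mass at most
$\varepsilon^2/32$.

\emph{A constant-factor approximation.}
Truncating the Chebyshev series of $|x|$ gives a polynomial $S$ of degree $k$
with $|S(c)-\sqrt c|\le1/k$ on $[0,1]$. Thus
\begin{equation}\label{eq:poly}
 |\sqrt c\,S(c)-c|\le\sqrt c/k\le c/4+1/k^2 .
\end{equation}
With the convention $0^{-1/2}=0$, define
\[
 V=\frac13\sum_{j=1}^Jw_{j-1}(a_jb_j)^{-1/2}S(c_j),\qquad t=\sqrt M\,\E V .
\]
The matrices $w_{j-1}$ and $(a_jb_j)^{-1/2}$ have rank at most one, and $c_j$
has rank at most $D$. Hence $\operatorname{rank}V\le J(D+1)^k$. Since
$M=a_jb_jc_j$ on $R_{j-1}$,
\[
 \sqrt M\,V=\frac13\sum_{j=1}^Jw_{j-1}\sqrt{c_j}\,S(c_j),\qquad
 |\sqrt M\,V|\le4^J .
\]
Now use \eqref{eq:telescope}, \eqref{eq:poly} and $J/k^2\le1/16$. They give
$|t|\le\frac13(\frac{5\pi}8+\frac1{16})\le1$ everywhere, and
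$t\ge\frac13(\frac38-\frac1{16})\ge\frac1{10}$ on good entries.

\emph{Amplification.}
Consider the odd polynomial
\[
 \Pi(t)=t\sum_{i<\ell}\binom{2i}i4^{-i}(1-t^2)^i=\sum_{i<\ell}\pi_it^{2i+1},
 \qquad\sum_i|\pi_i|\le2^\ell .
\]
For $0<|t|\le1$, the untruncated first sum has nonnegative terms and equals
$1/|t|$. So $|\Pi|\le1$ on $[-1,1]$, and
$|1-\Pi(t)|\le10(0.99)^\ell\le\varepsilon/4$ on $[1/10,1]$. The matrix
\[
 F_0=\sqrt M\,\Pi(t)=\sum_{i<\ell}\pi_iM^{i+1}(\E V)^{2i+1}
\]
therefore satisfies
$\|\sqrt M-F_0\|_\Fro^2\le\varepsilon^2/16+4\varepsilon^2/32\le\varepsilon^2/4$.

\emph{Sampling.}
Take independent copies $V_1,\dots,V_{2\ell-1}$ of $V$ and put
\[
 Y=\sum_{i<\ell}\pi_iM^{i+1}V_1\cdots V_{2i+1}.
\]
Then $\E Y=F_0$, $|Y|\le2^\ell4^{2\ell J}\sqrt M$, and
$\operatorname{rank}Y\le\ell D^\ell\{J(D+1)^k\}^{2\ell}$. The average of
$\lceil4^{\ell+1}4^{4\ell J}/\varepsilon^2\rceil$ independent copies of $Y$
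has expected squared Frobenius distance at most $\varepsilon^2/4$ from $F_0$.
Some outcome $F$ is thus within $\varepsilon$ of $\sqrt M$. The logarithm of
its rank is $O(\ell J+\ell k\log(D+1))$. Since
$D^{1/4}\log(D+1)=O(\sqrt D)$, this is $O(\sqrt D\log^2(2/\varepsilon))$.
\end{proof}

\subsection{The Upper Bounds in Theorem~\ref{thm:main}}
\begin{proof}
Averaging each continuous variable over dyadic intervals does not increase
width, and these averages converge to $p$ in $L^1$. After halving
$\varepsilon$, we may assume that all alphabets are finite.

\emph{Item 1.}
Let $v$ be a nonroot node with variable set $S$. By Theorem~\ref{thm:sqrt},
there is an orthogonal projection $P_v$ on the functions of $u_S$, of rank at
most $R=\exp\{C\sqrt D\log^2(4d/\varepsilon)\}$, such that
$\|\sqrt p-P_v\sqrt p\|_2\le\varepsilon/(2d)$. As in \citet{grasedyck}, apply
all these projections to $\sqrt p$, each node before its descendants. Call the
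result $\psi_0$.

After $P_v$ is applied, the rank across $S$ is at most $R$. Each later
projection acts within $S$ or within $S^c$, so it preserves this bound. Thus
$\psi_0$ has width at most $R$. There are fewer than $2d$ projections, and
each is a contraction, so telescoping gives
$\|\sqrt p-\psi_0\|_2\le\varepsilon$. Put $\psi=\psi_0/\|\psi_0\|_2$. Then
$\Aff(p,\psi^2)\ge|\langle\sqrt p,\psi\rangle|\ge\sqrt{1-\varepsilon^2}$, and
\eqref{eq:distances} gives $\TV(p,\psi^2)\le\varepsilon$.

\emph{Item 3.}
This is a standard covering argument. Let $\mathcal K_j$ be the set of
conditional laws of $u_{>j}$ given prefixes of positive probability. It lies
in the $L^1$ unit ball of a space of dimension at most $D$. Hence it contains
an $(\varepsilon/d)$-net of size at most $(1+2d/\varepsilon)^D$. Use the net
points as hidden states. In a state, emit the next variable from its law,
condition on the result, and round to the next net. The conditioned law lies
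in $\mathcal K_{j+1}$, so each step adds at most $\varepsilon/d$ to the $L^1$
error. Indexing the leaf functions by pairs of states gives a monotone circuit
of width at most $(1+2d/\varepsilon)^{2D}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:loop}}
\begin{proof}
We use the witness barrier and its grid corollary from \citet{le}. For
$L\ge12$, they bound the affinity of $p_h$ with any product of two densities
by $\exp\{-\kappa^8L/(24\sqrt3)\}$, provided that each factor uses at least a
third of the readings.

Average $p_h$ and $q$ over the two halves of each coordinate, giving $\bar p$
and $\bar q$. This does not decrease affinity or increase width. Also $\bar p$
is a noisy-loop law with the same reliabilities. Some node of the vtree holds
between a third and two thirds of the readings. Across its cut,
Lemma~\ref{lem:balanced} gives $\bar q\le R\,g\otimes g'$ for two densities
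$g,g'$. Hence $\Aff(\bar p,\bar q)\le\sqrt R\,\Aff(\bar p,g\otimes g')$, and
$24\sqrt3<42$.
\end{proof}

\section{Lifting Proofs}\label{app:lift}
The entropy inequality takes two applications of the three-lines theorem.

\subsection{Proof of Lemma~\ref{lem:entropy}}
\begin{proof}
Both sides are continuous in $\rho$. Mixing with a multiple of the identity,
we may assume that every $\rho(x)$ and $\rho'(x)$ is positive definite. Give
the algebras of matrix-valued functions on $G$ the trace $\tau=\E_x\tr$. The
map
\[
 (\mathcal NX)(x)=\E_z\tr_H\bigl[(A(z)\otimes I)X(x+z)\bigr]
\]
is CP and preserves $\tau$. It sends $\rho$ to $\rho'$, and the constant
function $\sigma=\E\rho$ to $\sigma'=\tr_H\sigma=\E\rho'$. Recall that
trace-preserving CP maps contract the trace norm, and unital CP maps contract
the operator norm.

\emph{Entropy controls an inner product.}
Define the entire function
\[
 \Psi(w)=\tau\bigl[\rho'^{\,w}\,\sigma'^{-w/2}\,
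 \mathcal N(\sigma^{w/2}\rho^{1-w}\sigma^{w/2})\,\sigma'^{-w/2}\bigr].
\]
It is bounded on the strip $0\le\operatorname{Re}w\le1$. If
$\operatorname{Re}w=0$, the argument of $\mathcal N$ has trace norm one and
the other factors are unitary. Thus $|\Psi(w)|\le1$. If
$\operatorname{Re}w=1$, then $\rho'^{\,w}$ has trace norm one. Up to unitary
factors, the rest is the image of a unitary under the unital CP map
\[
 X\longmapsto\sigma'^{-1/2}\mathcal N(\sigma^{1/2}X\sigma^{1/2})\sigma'^{-1/2}.
\]
Again $|\Psi(w)|\le1$. The three-lines theorem gives $|\Psi|\le1$ on the
strip.

Since $\mathcal N$ preserves $\tau$, we have $\Psi(0)=1$ and
\[
 \Psi'(0)=\tau[\rho'(\log\rho'-\log\sigma')]-\tau[\rho(\log\rho-\log\sigma)]
 =\Ent(\rho')-\Ent(\rho).
\]
The function $h=1-\operatorname{Re}\Psi$ is nonnegative and harmonic on the
disk $|w-\frac12|<\frac12$. Harnack's inequality gives
$h(w)\ge h(\frac12)\,w/(1-w)$ for real $0<w<\frac12$. Dividing by $w$ and
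letting $w\downarrow0$, we obtain
\begin{equation}\label{eq:harnack}
 \Ent(\rho)-\Ent(\rho')\ge1-\operatorname{Re}\Psi(\tfrac12).
\end{equation}

\emph{A bound at each frequency.}
For matrices $P$ on $H$ and $Y$ on $H'$, put
\[
 Y_w=\sigma'^{-w/2}\,Y\sigma'^{-(1-w)/2},\qquad
 F_{P,Y}(w)=\sigma^{w/2}(P\otimes Y_w)\sigma^{(1-w)/2}.
\]
If $\operatorname{Re}w=0$, then
\[
 \|F_{P,Y}(w)\|_\Fro^2=\tr[\sigma(P^*P\otimes Y_w^*Y_w)]
 \le\|P\|^2\tr[\sigma'Y_w^*Y_w]=\|P\|^2\|Y\|_\Fro^2 .
\]
If $\operatorname{Re}w=1$, the same bound follows with
$PP^*\otimes Y_wY_w^*$. The three-lines theorem gives
$\|F_{P,Y}(\frac12)\|_\Fro\le\|P\|\,\|Y\|_\Fro$.

Let $R=\rho^{1/2}$. We have
$\widehat{\mathcal NX}(\gamma)=\tr_H[(\widehat A(\gamma)\otimes I)\widehat X(\gamma)]$,
so Parseval's identity gives
\[
 \Psi(\tfrac12)=\sum_\gamma
 \tr\bigl[F_{\widehat A(\gamma),\widehat{R'}(\gamma)}(\tfrac12)\,\widehat R(\gamma)\bigr].
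\]
Consequently,
\[
 |\Psi(\tfrac12)|\le\sum_\gamma
 \|\widehat A(\gamma)\|\,\|\widehat{R'}(\gamma)\|_\Fro\|\widehat R(\gamma)\|_\Fro
 \le\frac12\sum_\gamma\|\widehat A(\gamma)\|^2\|\widehat{R'}(\gamma)\|_\Fro^2
 +\frac12\sum_\gamma\|\widehat R(\gamma)\|_\Fro^2 .
\]
Both $\sum_\gamma\|\widehat R(\gamma)\|_\Fro^2$ and
$\sum_\gamma\|\widehat{R'}(\gamma)\|_\Fro^2$ equal one. Substitution into
\eqref{eq:harnack} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lift}}
\begin{proof}
Let $A_t$ act on $H_t$ for $t\ge1$. Put $\rho_0=A_0$ and
\[
 \rho_t(x)=\E_z\tr_{H_t}\bigl[(A_t(z)\otimes I)\rho_{t-1}(x+z)\bigr].
\]
Then $\E\tr\rho_t=1$ and $\rho_T=Q$. Since $\rho_0(x)\preceq2^r\E\rho_0$,
operator monotonicity of the logarithm gives $\Ent(\rho_0)\le r\log2$. Also
$\Ent(\rho_T)=\E[Q\log Q]\ge0$. Choose $t$ with
$\Ent(\rho_{t-1})-\Ent(\rho_t)\le(r\log2)/T$.

Let $W=\{\gamma:\|\widehat A_t(\gamma)\|\ge1/2\}$. Parseval's identity gives
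$|W|\le4\Lambda$. We have $-I\preceq\widehat A_t(\gamma)\preceq I$, so every
term in Lemma~\ref{lem:entropy} is nonnegative. Put $R=\rho_t^{1/2}$, and let
$R_W$ keep only its Fourier coefficients in $W$. The lemma gives
\[
 \E\|R-R_W\|_\Fro^2\le\frac{8r\log2}{3T}.
\]
The Hermitian matrix $\Delta=\rho_t-R_WR_W^*$ equals
$(R-R_W)R+R_W(R-R_W)^*$. By Cauchy--Schwarz,
\[
 \E\tr|\Delta|\le2\bigl(\E\|R-R_W\|_\Fro^2\bigr)^{1/2}\le3\sqrt{r/T}.
\]

Collect the later parties in
\[
 B(y)=2^r\,\E\bigl[A_{t+1}(z_{t+1})\otimes\dots\otimes A_T(z_T)\,
 \mathbf 1\{z_{t+1}+\dots+z_T=y\}\bigr],
\]
where the $z_i$ are independent and uniform. Then $B(y)$ is PSD, $\E B=I$, and
$Q(x)=\E_y\tr[B(y)\rho_t(x+y)]$. Define
\[
 \widetilde Q(x)=\E_y\|B(y)^{1/2}R_W(x+y)\|_\Fro^2 .
\]
For fixed $y$, each matrix entry inside the norm has Fourier support in $W$.
So $\widetilde Q$ is a $W$-sum of squares. Finally,
\[
 \|Q-\widetilde Q\|_1\le\E_{x,y}\tr\bigl[B(y)\,|\Delta(x+y)|\bigr]
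 =\E\tr|\Delta| .\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}\label{app:lower}
We first extract bounded party forms from circuits. We then prove the two
block gaps and amplify them.

\subsection{From Circuits to Bounded Party Forms}
\begin{lemma}[Parties in a vtree]\label{lem:parties}
Let $q$ be a semidefinite circuit of width $s$ on bits. Mark $n=6kT$ bits,
where $k\ge2$. Condition on values of some unmarked bits that have positive
probability, and sum out the other unmarked bits. The resulting law has a
$T$-party form of order $s^2$ in which parties $1,\dots,T$ each hold at least
$k$ bits.
\end{lemma}
\begin{proof}
Conditioning and summation replace the unmarked leaves by constant PSD
matrices and rescale the root. Call a node \emph{large} if it holds at least
$k$ marked bits. Minimal large nodes have disjoint subtrees, each with fewer
than $2k$ marked bits. If there are at least $T$ of them, take $T$ of their
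matrices as $B_1,\dots,B_T$.

Otherwise, the nodes with exactly one large child form fewer than $2T$
vertical paths. Each path ends just above a minimal large node or a node with
two large children. The subtrees hanging from these paths each hold fewer than
$k$ marked bits, and together hold more than $4kT$. Cut each path greedily
into segments whose hanging subtrees hold between $k$ and $2k$ marked bits.
Fewer than $k$ bits are left over per path, so we obtain at least $T$
segments. Keep $T$ of them.

For fixed values of its bits, a segment is a CP map $\Phi$ from the matrix
below it to the matrix at its top. Take as $B_t$ its Choi matrix
$\sum_{i,j}e_ie_j^*\otimes\Phi(e_ie_j^*)$, which is PSD of order at most
$s^2$. With $\omega=\sum_ie_i\otimes e_i$,
\[
 \Phi(X)=(\omega\otimes I)^*(X\otimes B_t)(\omega\otimes I).
\]
Thus the segment can be replaced by a fixed CP node with $B_t$ as a leaf.

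In both cases, fix the remaining bits $b_0$. The root is then a CP function of
$B_1\otimes\dots\otimes B_T$ with scalar values. Such a function is the trace
against a PSD matrix $B_0(b_0)$.
\end{proof}

\begin{lemma}[Trimming]\label{lem:trim}
Let $q$ have a $T$-party form of order $s$, let $p$ be a density on the same
space, and let $K>0$. There is a density $q'$ with a normalized $T$-party form
of order $s$ such that $\|B'_t(b)\|\le K+1$ for all $t\ge1$ and all $b$, and
\[
 \TV(p,q')\le2\TV(p,q)+\|p\|_\infty Ts/K .
\]
If the original form is diagonal, so is the new one.
\end{lemma}
\begin{proof}
Restrict $B_t$ to the range of $\E B_t$ and conjugate it by $(\E B_t)^{-1/2}$,
compensating in $B_0$. This normalizes the form. Let
$\mathcal H_t=\{b:\tr B_t(b)>K\}$, which has uniform measure at most $s/K$.
Define $q'$ by drawing from $q$ and resampling uniformly each $b_t$ that lies
in $\mathcal H_t$. This replaces $B_t$ by
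\[
 B'_t=B_t\mathbf 1_{\mathcal H_t^c}+\E[B_t\mathbf 1_{\mathcal H_t}],
\]
which has mean $I$ and norm at most $K+1$. Resampling occurs with
$q$-probability at most $\TV(p,q)+\|p\|_\infty Ts/K$. The triangle inequality
gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sparse}}
\begin{proof}
\emph{Low degree.}
For a function $g$ on $\{\pm1\}^m$, let $\bar g(j)$ be its mean over the
points with $j$ negative coordinates. Interpolate $\bar g(0),\dots,\bar g(m)$
by a polynomial of degree at most $m$, and let $\mathcal Lg$ be its value at
$m/2$. In the variables $\xi_i=(1-x_i)/2$, this functional satisfies
\[
 \mathcal L\prod_{i\in S}\xi_i=\binom{m/2}{|S|}\Big/\binom m{|S|}.
\]
\citet{grigoriev} proves that this knapsack functional is nonnegative on the
square of every real polynomial of degree at most $(m-1)/2$. Since
$\bar\varphi(j)=\{(m-2j)^2-1\}/(m-1)$, we have $\mathcal L\varphi=-1/(m-1)$.

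The Lagrange coefficient of $\bar g(j)$ in $\mathcal Lg$ has magnitude
\[
 \frac{\prod_{i=0}^m|m/2-i|}{|m/2-j|\,j!\,(m-j)!}
 =2^{-m}\binom mj\,\frac{m!!}{(m-1)!!}\,\frac1{|m-2j|}
 \le\sqrt m\,2^{-m}\binom mj .
\]
Here $m!!/(m-1)!!\le\sqrt m$ follows by induction on odd $m$. Thus
$|\mathcal Lg|\le\sqrt m\,\|g\|_1$. It follows that
\begin{equation}\label{eq:knapsack}
 \|\varphi-g\|_1\ge m^{-3/2}
\end{equation}
whenever $g$ is a sum of squared moduli of polynomials of degree at most
$(m-1)/2$.

\emph{From sparsity to degree.}
Fix the selector $e$. Each frequency in $W$ then has a part on the selected
variables and a part on the unselected ones. Call $e$ \emph{good} if any two
frequencies in $W$ with equal unselected parts have selected parts that differ
in at most $(m-1)/2$ positions.

Suppose two frequencies differ on the pair $(y_i,y'_i)$ for exactly $j$
indices $i$. Their selected parts differ in at most $j$ positions. For uniform
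$e$, their unselected parts agree with probability at most $2^{-j}$. A union
bound shows that $e$ is good with probability at least
$1-|W|^22^{-m/2}\ge3/4$.

For good $e$, average $\widetilde Q$ over the unselected variables. By
orthogonality, each square splits into one square for each unselected part.
Within each new square, multiply by one of its own characters. This preserves
the modulus and leaves degree at most $(m-1)/2$. The same averaging turns $f$
into $\varphi$. Averaging contracts $L^1$, so \eqref{eq:knapsack} gives
$\|f-\widetilde Q\|_1\ge\frac34m^{-3/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:vote}}
\begin{proof}
Put $\theta=m^{-3/2}$ and suppose that $\TV(p_{\mathrm{vote}},q)<\theta/16$.
Apply Lemma~\ref{lem:trim} with $K=16(m+1)Ts/\theta$. It gives $q'$ with
$\TV(p_{\mathrm{vote}},q')<3\theta/16$.

Let $z_t\in G$ be the sum of $b_iv_i$ over the bits of party $t$. For $t\ge1$,
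let $\iota_t$ be the index of the subgroup spanned by that party's vectors.
Expanding the indicator of this subgroup in characters shows that it contains
at most a fraction $1/\iota_t+1/(12T)$ of the list. It contains at least a
fraction $k/n=1/(6T)$, so $\iota_t\le12T$.

Under $q'$, the tuple $(z_0,\dots,z_T)$ has a normalized party form with
\[
 A_t(z)=|G|\,\E\bigl[B'_t\,\mathbf 1\{z_t=z\}\bigr],
\]
where the expectation is over uniform bits. For uniform bits, $z_t$ is uniform
on its subgroup. Thus $\|A_t(z)\|\le12T(K+1)$ for $t\ge1$, and
$\E\|A_t\|_\Fro^2\le12T(K+1)s$.

Let $Q$ be the density of $z_0+\dots+z_T$ under $q'$. Theorem~\ref{thm:lift}
gives a $W$-sum of squares $\widetilde Q$ with
\[
 \|Q-\widetilde Q\|_1\le3\sqrt{3m/T}=\theta/4,\qquad
 |W|\le48T(K+1)s\le m^{O(1)}2^{2m/9}.
\]
For large $m$, the last quantity is at most $2^{m/4-1}$. The whole list spans
$G$, so the same sum has density $f$ under $p_{\mathrm{vote}}$. Hence
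$\|f-Q\|_1<3\theta/8$ and $\|f-\widetilde Q\|_1<5\theta/8$. This contradicts
Lemma~\ref{lem:sparse}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rot}}\label{app:rotation}
\begin{proof}
\emph{The matrix $U$.}
Let $j=\lfloor\delta_0m\rfloor$ and draw $U$ from Haar measure. For unit
vectors $a,b$, we have $\Pr\{|a^\top Ub|>1/4\}\le2e^{-m/32}$. The unit sphere
on any $j$ coordinates has a $1/4$-net of size at most $9^j$. For small
$\delta_0$, a union bound over $(\binom mj9^j)^2$ pairs gives a $U$ whose
$j\times j$ submatrices all have norm at most $1/2$.

A unit vector that is not spread has norm at most $1/4$ outside some $j$
coordinates. If neither $v$ nor $Uv$ were spread, restricting $Uv$ to its $j$
coordinates would give $\sqrt{15}/4\le1/2+1/4$. This is false.

\emph{One party contracts.}
Let $w$ be spread and let $a$ be any vector. On each large coordinate of $w$,
at most one sign $z_i$ gives $|z_iw_i-a_i|<1/(4\sqrt m)$. Hence, for uniform
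signs,
\begin{equation}\label{eq:smallball}
 \Pr\bigl\{|\diag(z)w-a|<1/(4\sqrt m)\bigr\}\le2^{-\delta_0m}.
\end{equation}
Now let $O=\diag(z')U\diag(z)U$ and fix unit vectors $a,v$. If $Uv$ is spread,
condition on $z'$ and apply \eqref{eq:smallball} to $z$. Otherwise
$\diag(z)Uv$ is never spread, so $U\diag(z)Uv$ always is. In that case,
condition on $z$ and apply \eqref{eq:smallball} to $z'$. Either way,
\[
 a^\top Ov=1-\tfrac12|Ov-a|^2\le1-\frac1{32m}
\]
outside an event of uniform probability at most $2^{-\delta_0m}$. Under any
density bounded by $2^{\delta_0m-1}$, that event has probability at most
$1/2$. For such a density, $\|\E O\|\le1-1/(64m)$.

\emph{The test.}
Suppose that $\TV(p_{\mathrm{rot}},q)<1/(16m)$. Apply Lemma~\ref{lem:trim}
with $K=32mTs$. Then $\TV(p_{\mathrm{rot}},q')<3/(16m)$. The form is diagonal,
so $q'$ is a mixture of products of party densities. For large $m$, each of
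these densities is bounded by $K+1\le2^{\delta_0m-1}$.

Put $F=\mathbf e^\top O_T\cdots O_1\mathbf e$. In each mixture component the
$O_t$ are independent, so
\[
 |\E_{q'}F|\le\{1-1/(64m)\}^{T}\le e^{-m/64}.
\]
Averaging over $z_{2T}$ shows that $F$ has mean zero and second moment $1/m$
under the uniform law. Thus $\E_{p_{\mathrm{rot}}}F=1/m$. Since $|F|\le1$, we
get $1/m-e^{-m/64}<3/(8m)$, which fails for large $m$.
\end{proof}

\subsection{Proof of the Main Lower Bounds}
We amplify as in the conditional affinity argument of \citet{le}. Let
$p=p_0^{\otimes N}$. Suppose that, under $q$, the law of each block given the
earlier blocks is almost surely at distance at least $\eta$ from $p_0$. By
\eqref{eq:distances}, each conditional affinity is at most $e^{-\eta^2/2}$.
Integrating the blocks from last to first gives
\begin{equation}\label{eq:amplify}
 \Aff(p,q)\le e^{-N\eta^2/2}.
\end{equation}
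With $N=\lceil2D/\eta^2\rceil$, this implies $\TV(p,q)\ge1-e^{-D}$. If the
blocks are consecutive, each cut of the chain splits at most one of them. So
$p$ has the same width on the chain as $p_0$.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For item~2, let $m$ be the largest odd integer with $8m^2\le D$, and take
$p_0=p_{\mathrm{vote}}$. Let $q$ have width at most $2^{m/18}$.
Lemma~\ref{lem:parties} and Proposition~\ref{prop:vote} apply to every
conditional block law, with $\eta=m^{-3/2}/16$. Now use \eqref{eq:amplify}.
The number of bits is $Nn=D^{O(1)}$.

For item~3, take $m=D-1$ and $p_0=p_{\mathrm{rot}}$. A monotone circuit of
width $s$ on the chain is a product of nonnegative matrices of size at most
$s\times s$, one for each bit. Multiply the matrices within each party, and
place the at most $s^2$ entries of the product on a diagonal. This gives every
conditional block law a diagonal party form of order $s^2$. For
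$s\le2^{\delta_0m/4}$, Proposition~\ref{prop:rot} gives $\eta=1/(16m)$, and
\eqref{eq:amplify} applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unstructured}]
Use the same two laws, and read groups of bits as the leading binary digits of
continuous variables. For $p_1$, each variable holds $k$ bits of a voting
block. For $p_2$, each variable holds one vector $z_j$ of a rotation block.
The widths remain at most $D$, because parities factor over the groups and the
rotation block is affine in each $z_j$.

Let the competing circuits have $M$ nodes in total. Let $\lambda_j(u_j)$ list
the constant one and all their leaves on variable $j$. By decomposability,
each circuit is a multilinear form in $\lambda_1,\dots,\lambda_d$. A sum of
squares is therefore $\tr[\Omega\bigotimes_j\lambda_j\lambda_j^*]$ with
$\Omega$ PSD. A monotone circuit has the same form with $\diag(\lambda_j)$ in
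place of $\lambda_j\lambda_j^*$.

These forms are preserved when we fix earlier blocks and integrate later ones.
They are also preserved when we average each variable over the dyadic
intervals that define its bits, and this averaging cannot increase total
variation. For a voting block, take $T$ of its variables as parties and absorb
the rest into $B_0$. The order is at most $M+1$. For a rotation block, pair
the variables to get a diagonal form of order at most $(M+1)^2$.
Propositions~\ref{prop:vote} and~\ref{prop:rot} and \eqref{eq:amplify} finish
the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
Let $m$ be the smallest odd integer with $2^{m/18}\ge d^r$. Use
$N=\lfloor d/n\rfloor$ voting blocks and make the remaining bits uniform. The
width is at most $8m^2=O(\log^2d)$. By \eqref{eq:amplify} and
\eqref{eq:distances}, both KL divergences are at least $N/(256m^3)$, and
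$n=m^{O(1)}$.
\end{proof}

\end{document}
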